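\documentclass[number,3p,preprint]{elsarticle}

\usepackage{amssymb}
\usepackage{amsmath}
\usepackage{amsthm}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{observation}{Observation}

\begin{document}

\begin{frontmatter}

\title{A double-counting proof of the redundancy of transitivity constraints in the clique partitioning problem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In this note, we give a short proof of a recent theorem of Sukegawa: the standard $0$--$1$ formulation of the clique partitioning problem keeps the same optimal solutions when all transitivity constraints $x_{ij}+x_{jk}\le 1+x_{ik}$ with $w_{ij}+w_{jk}<0$ are deleted.
The proof consists of adding up one cut inequality for each vertex.
The same idea settles a question that Sukegawa left open and extends the theorem to the linear programming relaxation.
\end{abstract}

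\end{frontmatter}

\section{Introduction}\label{intro}

\subsection{Clique partitioning problem}

An instance of the clique partitioning problem (\texttt{CPP}) is a finite complete graph $(V,E)$ in which each edge $\{i,j\}$ has a real weight $w_{ij}=w_{ji}$.
The task is to split $V$ into any number of parts so as to collect as much weight as possible inside the parts.
Gr\"otschel and Wakabayashi~\cite{GW} modeled it as follows, where $x_{ij}=x_{ji}$ indicates whether $i$ and $j$ share a part:
\begin{align*}
\begin{array}{llll}
\text{(P)}: &\text{max.} &\displaystyle \sum_{\{i,j\} \in E} w_{ij} x_{ij}\\[3ex]
&\text{s. t.} &x_{ij} + x_{jk} \le 1 + x_{ik} &\text{for all distinct $i,j,k \in V$}\\
& &x_{ij}\in \{0,1\} &\text{for all $\{i,j\}\in E$}.
\end{array}
\end{align*}
We call the displayed inequality the \emph{transitivity constraint} of the triple $(i,j,k)$.

\subsection{Motivation}

Because (P) has a cubic number of constraints, it is useful to know which of them can be discarded just by inspecting the weights.
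Dinh and Thai~\cite{DT} obtained such a rule for modularity maximization.
For the general \texttt{CPP}, Miyauchi and Sukegawa~\cite{MS} showed that the constraints with $w_{ij}<0$ and $w_{jk}<0$ are unnecessary, both in (P) and in its linear programming relaxation.
Further reduced formulations appear in~\cite{MSS,KWSY}.
The question, raised in~\cite{MS,MSS}, of whether every constraint with $w_{ij}+w_{jk}<0$ can be discarded from (P) was recently answered by Sukegawa~\cite{S}.

\begin{theorem}[Sukegawa~\cite{S}]\label{thm1}
Let (FRP) be obtained from (P) by keeping the transitivity constraint of $(i,j,k)$ only when $w_{ij}+w_{jk}\ge 0$.
Then, for every $w:E\to\mathbb{R}$, the problems (FRP) and (P) have the same optimal solutions.
\end{theorem}

The proof in~\cite{S}, which is the only one we are aware of, first notes that the graph of an optimal solution of (FRP) has no cut of negative weight.
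Most of the work then goes into an induction showing that each component of this graph is complete.
One chooses a minimum-weight cut with the fewest edges, proves that both sides inherit the hypotheses, finds on each side a vertex adjacent to the whole component, contracts these two vertices, and proves that the contracted graph inherits the hypotheses as well.

\subsection{Our contribution}

We keep the initial observation on cuts and replace the entire induction by one identity.
In any edge-weighted graph, the weights of the cuts around the closed neighborhoods of the vertices add up to twice the total weight of the induced two-edge paths.
For an optimal solution of (FRP), each cut has nonnegative weight and each such path has negative weight, so there is no such path.

For unweighted graphs, this identity appears in the work of Gleich and Seshadhri on community detection~\cite[proof of Lemma~4.4]{GS}.
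Cutting off a closed neighborhood and charging the result to induced two-edge paths is also the idea behind the pivot algorithm of Ailon, Charikar, and Newman~\cite{ACN} for correlation clustering.
Our contribution is to apply this idea to optimal solutions of (FRP).
No result from these papers or from~\cite{S} is assumed.

Sections~\ref{pre} and~\ref{proof} contain the complete proof of Theorem~\ref{thm1}.
Section~\ref{ext}, which is not needed for that proof, gives two further applications of the method, and Section~\ref{conc} closes with some remarks.

\section{Preliminaries}\label{pre}

Fix an optimal solution $\boldsymbol{x}$ of (FRP), and let
\begin{align*}
B=\{(i,j,k) \mid i,j,k\in V \text{ distinct},\ x_{ij}=x_{jk}=1,\ x_{ik}=0\}
\end{align*}
be the set of ordered triples whose transitivity constraint is violated by $\boldsymbol{x}$.
It is enough to prove $B=\emptyset$.
Indeed, every optimal solution of the relaxation (FRP) is then feasible, and hence optimal, for (P).
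The two optimal values therefore agree, so every optimal solution of (P) is also optimal for (FRP).

For $S\subseteq V$, define the weight of the cut around $S$ by
\begin{align*}
c(S)=\sum_{j\in S}\ \sum_{k\in V\setminus S} w_{jk}x_{jk}.
\end{align*}
The following fact and its proof are from~\cite[Observation~1]{S}.

\begin{observation}\label{obs1}
We have $c(S)\ge 0$ for every $S\subseteq V$.
\end{observation}

\begin{proof}
Reset to $0$ every variable between $S$ and $V\setminus S$.
A triple lying on one side is unaffected.
A triple meeting both sides now has at least two of its three variables equal to $0$, so its constraint holds.
The new vector is thus feasible for (FRP), and its objective value is that of $\boldsymbol{x}$ minus $c(S)$.
Since $\boldsymbol{x}$ is optimal, $c(S)\ge 0$.
\end{proof}

\section{Proof of Theorem~\ref{thm1}}\label{proof}

For $i\in V$, let $N_i=\{i\}\cup\{j\neq i \mid x_{ij}=1\}$ be the closed neighborhood of $i$.
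The conditions $j\in N_i$, $k\notin N_i$, and $x_{jk}=1$ cannot all hold with $j=i$, so together they say exactly that $(i,j,k)\in B$.
Hence
\begin{align}\label{id}
\sum_{i\in V} c(N_i)
=\sum_{(i,j,k)\in B} w_{jk}
=\frac12\sum_{(i,j,k)\in B} (w_{ij}+w_{jk}),
\end{align}
where the second equality holds because $B$ is invariant under the reversal $(i,j,k)\mapsto(k,j,i)$.

The left-hand side of \eqref{id} is nonnegative by Observation~\ref{obs1}.
Every term on the right-hand side is negative, because $\boldsymbol{x}$ can violate only constraints that are absent from (FRP).
Therefore $B=\emptyset$, and the theorem is proved. \qed

\section{Further Applications}\label{ext}

\subsection{A condition involving all three weights}

On the basis of experiments, Sukegawa~\cite[Section~5]{S} suggested that the following statement might hold.
To prove it, we not only cut off $N_i$ but also turn it into a clique, as the pivot step of~\cite{ACN} does.

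\begin{theorem}\label{thm2}
Let (Q) be obtained from (P) by keeping the transitivity constraint of $(i,j,k)$ only when $w_{ij}+w_{jk}-w_{ik}\ge 0$.
Then (Q) and (P) have the same optimal solutions.
\end{theorem}

\begin{proof}
Let $\boldsymbol{x}$ be optimal for (Q), and define $B$, $c$, and $N_i$ from $\boldsymbol{x}$ as above.
Again it is enough to prove $B=\emptyset$.
The identity \eqref{id} remains available, since its derivation is valid for every $0$--$1$ vector.

For $j\in V$, reset to $0$ the variables between $N_j$ and $V\setminus N_j$, and set to $1$ the variables inside $N_j$.
The new vector is feasible for (Q): a triple inside $N_j$ has all three variables equal to $1$, and the other triples behave as in Observation~\ref{obs1}.
By optimality, $c(N_j)-m_j\ge 0$, where $m_j$ is the sum of $w_{ik}$ over the edges $\{i,k\}\subseteq N_j$ with $x_{ik}=0$.
These are exactly the edges $\{i,k\}$ with $(i,j,k)\in B$, and each of them accounts for the two triples $(i,j,k)$ and $(k,j,i)$.
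Together with \eqref{id}, this gives
\begin{align*}
0\le \sum_{j\in V}\bigl(c(N_j)-m_j\bigr)=\frac12\sum_{(i,j,k)\in B}(w_{ij}+w_{jk}-w_{ik}).
\end{align*}
As $\boldsymbol{x}$ is feasible for (Q), every term of the last sum is negative, and so $B=\emptyset$.
\end{proof}

\subsection{The linear programming relaxation}

The next theorem extends the result of~\cite{MS} on linear programming relaxations to all constraints with $w_{ij}+w_{jk}<0$.

\begin{theorem}\label{thm3}
Theorem~\ref{thm1} remains true if $x_{ij}\in\{0,1\}$ is relaxed to $0\le x_{ij}\le 1$ in both (P) and (FRP).
\end{theorem}

\begin{proof}
Let $\boldsymbol{x}$ be optimal for the relaxation of (FRP).
For distinct $i,j,k\in V$, let
\begin{align*}
t_{ijk}=t_{kji}=\max\{0,\ x_{ij}+x_{jk}-x_{ik}-1\}
\end{align*}
be the violation of the constraint of $(i,j,k)$.
As in Section~\ref{pre}, it is enough to prove that every $t_{ijk}$ is zero.

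Fix $i\in V$, write $x_{ii}=1$, and define $\boldsymbol{y},\boldsymbol{z}\in[0,1]^E$ by
\begin{align*}
y_{jk}=1-|x_{ij}-x_{ik}|, \qquad z_{jk}=\min\{x_{jk},y_{jk}\}.
\end{align*}
By the triangle inequality on the real line, $\boldsymbol{y}$ satisfies all transitivity constraints.
Thus, whenever $\boldsymbol{x}$ satisfies the constraint of $(p,q,r)$,
\begin{align*}
z_{pq}+z_{qr}\le\min\{x_{pq}+x_{qr},\ y_{pq}+y_{qr}\}\le\min\{1+x_{pr},\ 1+y_{pr}\}=1+z_{pr}.
\end{align*}
This shows that $\boldsymbol{z}$ is feasible for the relaxation of (FRP).

The vectors $\boldsymbol{z}$ and $\boldsymbol{x}$ agree on the edges containing $i$.
For any other edge $\{j,k\}$, we have
\begin{align*}
x_{jk}-z_{jk}=\max\{0,\ x_{jk}-1+|x_{ij}-x_{ik}|\}=t_{ijk}+t_{ikj};
\end{align*}
indeed, if $x_{ij}\ge x_{ik}$, say, then the maximum equals $t_{ijk}$, while $t_{ikj}=0$.
The optimality of $\boldsymbol{x}$ now gives $\sum_{(j,k)} w_{jk}t_{ijk}\ge 0$, where $(j,k)$ runs over the ordered pairs of distinct vertices of $V\setminus\{i\}$.
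Summing over $i$ and using $t_{ijk}=t_{kji}$, we obtain
\begin{align*}
\sum_{(i,j,k)}(w_{ij}+w_{jk})\,t_{ijk}\ge 0.
\end{align*}
Since $t_{ijk}>0$ is possible only when $w_{ij}+w_{jk}<0$, every $t_{ijk}$ is zero.
\end{proof}

\section{Concluding Remarks}\label{conc}

We have derived Theorem~\ref{thm1} from the single identity \eqref{id}.
The proof uses optimality only to compare $\boldsymbol{x}$ with $|V|$ explicit solutions.
It therefore also shows that a feasible solution of (FRP) that is infeasible for (P) can always be strictly improved by cutting off one closed neighborhood.

Theorems~\ref{thm1} and~\ref{thm2} discard different classes of constraints, and our arguments do not show that both classes can be discarded at once.
We also leave open how (Q) compares with the existing formulations in solver time.

\end{document}
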